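# Reinforcement Learning in Metric Spaces without the Local Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning in metric spaces require the optimal action-value function to obey one Lipschitz constant everywhere. A single steep region, however rarely visited, makes them vacuous. We study episodic problems in which the local Lipschitz constant is unknown and only its $p$-th moment under every policy is bounded. Nothing else is assumed about the dynamics. In covering dimension $d$, we show that the minimax exponent of the regret over $K$ episodes is $\frac{d_p+1}{d_p+2}$, where
$$\frac1{d_p}=\max\Big\{0,\ \frac1d-\frac1p\Big\}.$$
For $p>d$ a model-free algorithm attains this exponent. For $p<d$ every algorithm can suffer linear regret, even when the horizon and the number of actions are polylogarithmic in $K$. The loss disappears if the local constant is revealed, or if the horizon and the number of actions are bounded. We also determine the cost of misspecification: an error of size $\epsilon$ in $p$-th moment costs $\epsilon^{p/(p+d)}$ per episode, and this exponent cannot be improved without exponentially many episodes.

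## 1 Introduction

An agent in a continuous environment almost never meets the same state twice, so it must carry what it learns from one state to another. A metric on state-action pairs is a simple way to say where this is allowed. If the optimal action-value function $Q^\star$ is Lipschitz and the space has covering dimension $d$, optimistic Q-learning has regret $\tilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ over $K$ episodes of length $H$ (Song and Sun, 2019; Sinclair et al., 2019; Touati et al., 2020). The exponent is that of contextual bandits, and the dynamics may be arbitrary.

Touati et al. (2020) also treat a small uniform violation of the Lipschitz condition, and they close by asking whether efficient learning is possible when the Lipschitz constant or the metric is not known. A single unknown constant can be replaced by a slowly growing guess. The harder part of their question is that value functions are steep in some places, such as near an obstacle, and flat in others, and the agent is not told where. In other words, it knows the right metric only up to a local change of scale.

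In this work the local Lipschitz constant is an unknown function, controlled only on average along trajectories. In supervised learning such an average can essentially replace the worst-case constant (Ashlagi et al., 2021; Hanneke et al., 2023). We show that this fails in reinforcement learning, and we determine by how much. When the $p$-th moment of the local constant is bounded under every policy, the results are as follows.

| Setting | Exponent of $K$ in the regret |
|---|---|
| Local constant known | $\frac{d+1}{d+2}$ is achievable for all $p\ge1$ |
| Unknown, bounded horizon and action set | $\frac{d+1}{d+2}$ is achievable for all $p\ge1$ |
| Unknown, $p>d$ | exactly $\frac{d_p+1}{d_p+2}$, with $d_p=\frac{dp}{p-d}$ |
| Unknown, $p\le d$ | exactly $1$ |

The main contribution is the lower bound. We build MDPs in which no policy, even one that knows the MDP, reaches the steep region with more than a tiny probability. That region nevertheless holds all the accessible information on how to act well in the rest of the space.

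## 2 Related Work

**Exploration in metric spaces:** Cao and Krishnamurthy (2020) and Sinclair et al. (2023) replace the covering dimension by a zooming dimension, as Slivkins (2014) did for contextual bandits. Maran et al. (2024) obtain faster rates when the Bellman operator produces smooth functions. Dong et al. (2019) analyze state aggregation with a uniform error in $Q^\star$. All these works measure regularity in the worst case, and their bounds can be vacuous under our assumption.

**Unknown and average smoothness:** Adaptation to one unknown Lipschitz constant is studied for bandits by Bubeck et al. (2011) and Krishnamurthy et al. (2019). We take the definition of the local constant from Ashlagi et al. (2021). Singh (2021) shows that continuum-armed bandits over a Besov class are as hard as over the Hölder class into which it embeds. There the learner can place all its mass on a spike, which our assumption forbids.

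**Misspecification and hardness:** Li and Yang (2024) allow errors that are small on average under every policy, but require all Bellman backups to be approximable, not only $Q^\star$. Du et al. (2020) show that linear approximation amplifies uniform errors. From Weisz et al. (2021) and Wang et al. (2021) we borrow the idea of an MDP that reveals information only at a secret exit or after a long, unlikely path. Their constructions rest on linear features in high dimension. Jia et al. (2024) observed, in offline evaluation, that an aggregated model can have very different occupancies from the true one. Our construction exploits such a mismatch online.

## 3 Problem Statement

### 3.1 Episodic Reinforcement Learning and Regret

Let $(\mathcal S,\mathcal A,\mathbb P,r,H)$ be an MDP with unknown kernels $\mathbb P_h$ and unknown rewards $r_h\in[0,1]$. Write $\mathcal X=\mathcal S\times\mathcal A$ and $x_h=(s_h,a_h)$. The optimal values satisfy
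$$Q_h^\star=r_h+\mathbb P_hV^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0 .$$
In episode $k$ the learner runs a policy $\pi_k$ from a state $s_1^k$ drawn independently from a fixed distribution. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_1^k).$$
Telescoping the Bellman equation gives
$$(V_1^\star-V_1^\pi)(s)=\mathbb E^\pi\Big[\sum_{h=1}^H\big(V_h^\star(s_h)-Q_h^\star(x_h)\big)\,\Big|\,s_1=s\Big].\tag{1}$$
We make the usual measurability assumptions, so that suprema over actions can be approached by policies.

### 3.2 Metric space

The space $\mathcal X$ carries a known metric $\mathrm{dist}\le1$. For every $r\in(0,1]$ it is covered by $N(r)\le c_0r^{-d}$ balls of radius $r$. We treat $c_0$ as a constant. The local Lipschitz constant, or *slope*, of $Q^\star_h$ at $x$ is
$$\Lambda_h(x)=\sup_{y\ne x}\frac{|Q_h^\star(x)-Q_h^\star(y)|}{\mathrm{dist}(x,y)}.$$
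For a function $g$ on $\mathcal X$ and $1\le p<\infty$, let $\|g\|_{p,h}=\sup_\pi(\mathbb E^\pi|g(x_h)|^p)^{1/p}$.

**Assumption 3.1 (Average Lipschitz $Q^\star$).** For every $h\in[H]$, $\|\Lambda_h\|_{p,h}\le L$.

An $L$-Lipschitz $Q^\star$ satisfies this for all $p$. Discontinuous functions can satisfy it too. For example, a jump at $0$ in $\mathcal S=[-1,1]$ gives slopes of order $1/|s|$. If every policy has $\Pr(|s_h|\le z)=O(z^q)$, the assumption holds for all $p<q$.

We set $1/d_p=\max\{0,1/d-1/p\}$, so that $d_p=\infty$ when $p\le d$.

## 4 The TailQ algorithm

TailQ is the Q-learning algorithm of Jin et al. (2018), run on a partition with an enlarged bonus. Its inputs are:

- for each $h$, a partition of $\mathcal X$ into at most $N$ cells;
- a number $\lambda\ge0$;
- functions $\omega_h\ge0$ that are constant on cells. These are zero except in Proposition 5.3(a).

We identify a function on cells with the function it induces on $\mathcal X$. For a failure probability $\delta$, put
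$$\iota=\log\frac{4HNK}{\delta},\qquad \alpha_t=\frac{H+1}{H+t},\qquad u_t=2\sqrt{\frac{H^3\iota}{t}}+\frac\lambda t .$$
Let $\hat V_h(s)=\min\{H,\max_a\hat Q_h(s,a)\}$ and $\hat V_{H+1}=0$.

**Algorithm 1 (TailQ).** Start with $\hat Q_h\equiv H$. At step $h$ of each episode:

1. Play an action $a_h$ maximizing $\hat Q_h(s_h,\cdot)$. Observe the reward and $s_{h+1}$.
2. Let $B$ be the cell of $x_h$, and suppose this is its $t$-th visit at step $h$.
3. Set $\hat Q_h(B)\leftarrow(1-\alpha_t)\hat Q_h(B)+\alpha_t\big(r_h(x_h)+\hat V_{h+1}(s_{h+1})+u_t+\omega_h(B)\big)$.

A superscript $k$ on $\hat Q$ or $\hat V$ denotes its value at the start of episode $k$. An *$r$-partition* assigns each point to a nearest center of a smallest cover of radius $r$.

The term $\lambda/t$ is a familiar device against corrupted samples (Lykouris et al., 2018). Samples from steep regions carry little total error, but all of it may fall in one cell, so every cell must allow for it.

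## 5 Main results

**Theorem 5.1 (Upper bound).** *Suppose Assumption 3.1 holds with $p>d$. With the inputs given in Section 6.1, TailQ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\Big(\iota^2\,(H^{5/2}+LH^2)\,K^{\frac{d_p+1}{d_p+2}}\Big).$$
*If $p>1$ and $L$ is unknown, the same bound holds with $L^{p/(p-1)}$ in place of $L$.*

**Theorem 5.2 (Lower bound).** *Fix $d>0$, $p\ge1$ and $\nu>0$. There are constants $C,c>0$ such that, for all large $K$, there are a finite state-action space with $N(r)\le r^{-d}$ and a horizon $H$, with $H,|\mathcal A|\le(\log K)^C$, for which the following holds.*

*(a) For every algorithm, some MDP satisfying Assumption 3.1 with $L=1$ has*
$$\mathbb E\big[(V_1^\star-V_1^{\pi_k})(s_1^k)\big]\ge K^{-\frac1{d_p+2}-\nu}\qquad\text{for every }k\le K.$$

*(b) If $p<d$, the right side can be replaced by $c$.*

*For integer $d$, the metric can instead be taken to be $\|\psi(x)-\psi(y)\|_\infty$ for a known map $\psi:\mathcal X\to[0,1]^d$.*

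Thus no bound polynomial in $H$ and $|\mathcal A|$ has a smaller exponent of $K$ than Theorem 5.1. For $p<d$, even finding a policy of constant accuracy takes $\exp(H^{\Omega(1)})$ episodes.

The number $d_p$ is the covering dimension under $\mathrm{dist}^{1-d/p}$, and $1-d/p$ is the Hölder exponent in Morrey's embedding of the Sobolev space $W^{1,p}$. The embedding itself is not available here, since $Q^\star$ may be discontinuous for every $p$.

**Comparison with known slopes and with contextual bandits:** The loss requires both an unknown slope and a large number of action sequences.

**Proposition 5.3.**

*(a) If the learner is given functions $\bar\Lambda_h\ge\Lambda_h$ with $\|\bar\Lambda_h\|_{1,h}\le L$, then TailQ achieves regret $\tilde O\big((H^{5/2}+LH)K^{\frac{d+1}{d+2}}\big)$ with high probability.*

*(b) Under Assumption 3.1 with $p=1$ and finite $\mathcal A$, expected regret $\tilde O\big((H^{3/2}|\mathcal A|^{H/2}+LH)K^{\frac{d+1}{d+2}}\big)$ is achievable.*

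**Product metrics:** Theorem 5.2 uses a joint metric on $\mathcal X$, as the model of Touati et al. (2020) permits. Hardness persists for the narrower class of metrics $\max\{\mathrm{dist}_{\mathcal S}(s,s'),\mathbb 1\{a\ne a'\}\}$ with finite $\mathcal A$.

**Theorem 5.4.** *Consider product metrics whose state space has covering dimension $d$.*

*(a) Theorem 5.2 holds with $1/d_p$ replaced by $\max\{0,2/d-1/p\}$, and with $p<d/2$ in part (b). For integer $d$, the states can be points of $[0,1]^d$.*

*(b) If $d<2$, Assumption 3.1 with $p=1$ suffices to find an $\varepsilon$-optimal policy with probability $1-\delta$ in $\mathrm{poly}(H,|\mathcal A|,L,1/\varepsilon,\log(1/\delta))$ episodes.*

For product metrics and $p=1$, the critical dimension is therefore exactly two. We do not determine the exponent for product metrics when $p>d/2$.

### 5.1 Result For The Misspecified Case

**Assumption 5.5.** For every $h$, $Q_h^\star=g_h+\Delta_h$, where $g_h$ is $L$-Lipschitz and $\|\Delta_h\|_{p,h}\le\epsilon\le1$.

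When $|\Delta_h|\le\epsilon$ everywhere, Touati et al. (2020) bound the additional regret by $O(HK\epsilon)$. An average error costs polynomially more.

**Theorem 5.6.**

*(a) Under Assumption 5.5 with known $\epsilon$, TailQ achieves, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\Big(\iota^2(H^{5/2}+LH)\big(K^{\frac{d+1}{d+2}}+K\epsilon^{\frac p{p+d}}\big)\Big).$$

*(b) Fix $d,p,\nu$. There is $c>0$ such that the following holds for all small $\epsilon$ and all $K\le\exp(\epsilon^{-c})$. Every algorithm has expected regret at least $K\epsilon^{\frac p{p+d}+\nu}$ on some MDP that satisfies Assumption 5.5 with $L=1$, $N(r)\le r^{-d}$ and $H,|\mathcal A|\le\epsilon^{-\nu}$.*

## 6 Proof Outline

This section gives the main arguments. The remaining proofs are in the appendix.

### 6.1 Regret Analysis

We compare $\hat Q_h$ with a function $f_h:\mathcal X\to[0,H]$ that is constant on cells. Put
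$$F_h(s)=\max_af_h(s,a),\qquad D_h(s)=\sup_a|Q_h^\star-f_h|(s,a),$$
with $F_{H+1}=D_{H+1}=0$. Note that $|F_h-V_h^\star|\le D_h$. The noise and the bias of a sample are
$$\xi_h^k=V^\star_{h+1}(s^k_{h+1})-[\mathbb P_hV^\star_{h+1}](x_h^k),$$
$$\zeta_h^k=(Q_h^\star-f_h+\omega_h)(x_h^k)+(F_{h+1}-V^\star_{h+1})(s^k_{h+1}).$$

Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. Suppose that, before episode $k$, cell $B$ was visited at step $h$ in episodes $k_1<\dots<k_t$, with $t\ge1$. Unrolling the update and using the Bellman equation,
$$\hat Q_h^k(B)-f_h(B)=\sum_{i=1}^t\alpha_t^i\Big[(\hat V^{k_i}_{h+1}-F_{h+1})(s^{k_i}_{h+1})+\xi_h^{k_i}+\zeta_h^{k_i}+u_i\Big].\tag{2}$$

**Lemma 6.1.** *Let $\beta\ge0$. With probability at least $1-3\delta/4$ the following implication holds. If*
$$\sum_{i=1}^t\alpha_t^i\zeta_h^{k_i}\ge-2\beta-\frac\lambda t\qquad\text{for all }h,\ B\text{ and }t\ge1,\tag{3}$$
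*then*
$$\mathrm{Regret}(K)=O\Big(\iota\sqrt{H^5NK}+\iota HN\lambda+HK\beta+\sum_{k,h}\big(D_h(s_h^k)+\omega_h(x_h^k)\big)\Big).$$

The next lemma says that the cells must be accurate except on a set of probability about $1/N$.

**Lemma 6.2.** *Suppose $\|(|Q_h^\star-f_h|-\beta)_+\|_{1,h}\le\eta$ for all $h$. Run TailQ with $\omega=0$ and $\lambda=4H(2K\eta+H\iota)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\big(\iota^2\sqrt{H^5NK}+HK\beta+\iota H^2NK\eta\big).$$

*Proof.* Let $e_h^k=(D_h(s_h^k)-\beta)_+\in[0,H]$. Consider policies that follow $\pi_k$ before step $h$ and then nearly maximize $|Q_h^\star-f_h|$. They show that the mean of $e_h^k$ given the earlier episodes is at most $\eta$. By Lemma D.2, with probability at least $1-\delta/4$,
$$\sum_ke_h^k\le E:=2K\eta+H\iota\qquad\text{for all }h.$$

We have $\zeta_h^k\ge-2\beta-e_h^k-e_{h+1}^k$ and $\alpha_t^i\le2H/t$. The left side of (3) is therefore at least $-2\beta-4HE/t$, which is (3). Also $\sum_kD_h(s_h^k)\le K\beta+E$.

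Lemma 6.1 now gives the claim up to a term $O(\iota^2H^3N)$. If $HN\le K$, this term is $O(\iota^2\sqrt{H^5NK})$. Otherwise the claimed bound exceeds $HK$ and is trivial. ∎

*Proof of Theorem 5.1.* Use an $r$-partition with $r^{-d}=K^{d_p/(d_p+2)}$, and let $N=\lceil c_0r^{-d}\rceil$. On each cell let $f_h$ equal the value of $Q_h^\star$ at the center, so that $|Q_h^\star-f_h|\le r\Lambda_h$. For $Z\ge0$,
$$\mathbb E(Z-\beta)_+\le\mathbb E[Z^p]/\beta^{p-1}.\tag{4}$$
Hence Lemma 6.2 applies with $\beta=LrN^{1/p}$ and $\eta=\beta/N$. It remains to note that
$$\beta=O\big(LK^{-\frac1{d_p+2}}\big),\qquad\sqrt{NK}=O\big(K^{\frac{d_p+1}{d_p+2}}\big).$$
If $L$ is unknown, take $\eta=rN^{1/p-1}$. Then (4) allows $\beta=L^{p/(p-1)}rN^{1/p}$, and the algorithm does not use $\beta$. ∎

### 6.2 Hard Instances

Fix integers $m\ge4$ and $T\ge1$, a power of two $n\ge\max\{4m,T\}$, and $\gamma\in(0,1/4]$.

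An episode writes a word of $T$ letters from an alphabet $\Sigma$ of size $b$, one letter per *stage*. A stage has at most $n$ rounds. In each round the learner names a letter not yet named in that stage, and the letter named in a uniformly random round is written. A hidden set $G\subset\Sigma$ contains the *good* letters. The learner gains $\gamma$ by writing a word of good letters. It can also leave early, without loss, by naming $m$ good letters in one stage.

**States and actions.** There are two absorbing states, *win* and *lose*. A *live* state is a pair $(w,U)$, where $w$ is a word of length less than $T$ and $U$ is the set of letters named in the current stage, with $|U|<n$. The initial state is $(\varnothing,\varnothing)$. Action $a$ names a letter $j=j(U,a)\notin U$. We use two variants, indexed by $\kappa$.

- **$\kappa=1$ (joint metric).** Here $\Sigma=\mathcal A=[2n]$. We set $j=a$ if $a\notin U$, and $j=\min(\Sigma\setminus U)$ otherwise. The set $G$ is a uniformly random $m$-subset of $\Sigma$.
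- **$\kappa=2$ (product metric).** Here $\mathcal A=[n]$, $\Sigma=\{0,\dots,n-1\}\times[n]$ and $j=(|U|,a)$. The set $U$ has one letter in each of the rows $0,\dots,|U|-1$. The set $G$ has one letter in each row, chosen uniformly and independently.

In both variants $b$ is a power of two and $2n\le b\le2n^\kappa$.

**Transitions and rewards.** Let $\chi(w)=1$ if all letters of $w$ are good, and $\chi(w)=0$ otherwise. For a live pair $x=((w,U),a)$, put $\ell=n-|U|$ and
$$q(x)=\frac12+\gamma\Big[\frac1\ell\,\chi(wj)+\Big(1-\frac1\ell\Big)\chi(w)\Big].$$
Set $q=1$ at *win* and $q=0$ at *lose*. A *coin of bias $z$* leads to *win* with probability $z$ and to *lose* otherwise. From $x$, the MDP $\mathcal M_G$ moves as follows.

1. If $|G\cap(U\cup\{j\})|\ge m$, it *exits* by tossing a coin of bias $q(x)$.
2. Otherwise, with probability $1-1/\ell$ it moves to $(w,U\cup\{j\})$.
3. With the remaining probability $1/\ell$ it *writes* $j$. If $|wj|<T$, it moves to $(wj,\varnothing)$. If $|wj|=T$, it tosses a *final coin* of bias $\frac12+\gamma\chi(wj)$.

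The horizon is $H=nT+1$. The rewards are $r_h=0$ for $h<H$ and $r_H=q$. Every episode is absorbed by step $H$, so the observed reward only says whether the state is *win*.

We also use two modifications. The MDP $\mathcal M_G'$ has a fair final coin. The MDP $\mathcal M_0$ has a fair final coin and no exits, so its observations do not depend on $G$.

**Metric.** For $\kappa=1$, encode each pair as a binary sequence. Two bits give its type: live, win or lose. For a live pair, the next $2\log_2n$ bits give $|U|$ and $|w|$. This header has at most $2\log_2b$ bits. It is followed by the letters of $wj$, using $\log_2b$ bits each. Further bits make the code injective.

Let $\mathrm{dist}(x,y)=2^{-i/d}$, where $i\ge1$ is the first position at which the codes differ. This is an ultrametric that does not depend on $G$. For $r<1$, codes sharing their first $\lceil d\log_2(1/r)\rceil-1$ bits are within distance $r$. Hence $N(r)\le r^{-d}$.

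For $\kappa=2$, encode the states in the same way, with $w$ in place of $wj$, and take the product metric.

**Lemma 6.3 (Values).** *In $\mathcal M_G$ we have $Q_h^\star=q$ for all $h$. The initial state has value $\frac12+\gamma$.*

*Proof.* Let $v(s)=\max_aq(s,a)$. Since $r_H=q$, it suffices to check that $q=\mathbb Pv$. This is immediate at absorbing states and at exits.

If $|G\cap U|<m$, some action names a good letter, so $v(w,U)=\frac12+\gamma\chi(w)$. Every live successor in rules 2 and 3 is of this kind. Rule 2 thus leads to value $\frac12+\gamma\chi(w)$, and rule 3 to expected value $\frac12+\gamma\chi(wj)$. Their weighted average is $q(x)$. ∎

The next lemma is the reason for forbidding repeated letters.

**Lemma 6.4 (Good words are rare).** *In $\mathcal M_G$ and $\mathcal M_G'$, under any strategy and conditionally on the history before a stage, that stage writes a good letter with probability at most $m/n$. Hence a good prefix of length $i$ is written with probability at most $(m/n)^i$.*

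*Proof.* At a state $(w,U)$ let $z=m-|G\cap U|\ge1$. We show by induction on $\ell$ that the current stage writes a good letter with probability at most $z/\ell$.

An exit writes nothing. For any other action let $I=\mathbb 1\{j\in G\}$. If $\ell=1$, the probability is $I\le z$. If $\ell>1$, then because $j\notin U$ it is at most
$$\frac I\ell+\Big(1-\frac1\ell\Big)\frac{z-I}{\ell-1}=\frac z\ell.\qquad∎$$

The *depth* of a live pair is the length of the longest good prefix of $w$. Let $\varrho=b^{1/d}(m/n)^{1/p}$.

**Lemma 6.5 (Slopes).** *The slope of $q$ is at most $4^{1/d}$ at absorbing pairs, and at most $4^{1/d}+\gamma b^{(i+3)/d}$ at live pairs of depth $i$. Consequently, in $\mathcal M_G$,*
$$\|\Lambda_h\|_{p,h}\le4^{1/d}+\gamma Tb^{3/d}\max\{1,\varrho\}^T.\tag{5}$$

*Proof.* Pairs of different types are at distance at least $4^{-1/d}$, and their values differ by at most $1$. The function $q$ is constant on each absorbing type, and it varies by at most $\gamma$ on live pairs.

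Let $x$ be live of depth $i$, and let $\mathrm{dist}(x,y)<b^{-(i+3)/d}$. The two codes agree on the header and on the next $(i+1)\log_2b$ bits. For $\kappa=2$ the actions agree as well. If $i<|w|$, both words have a bad letter in position $i+1$, so both values are $\frac12$. If $i=|w|$, the pairs have the same $w$, $j$ and $\ell$. In either case $q(y)=q(x)$, which proves the pointwise bound.

By Lemma 6.4, $x_h$ is live of depth $i$ with probability at most $(m/n)^i$. Minkowski's inequality, applied to the sum over $i<T$, gives (5). ∎

**Lemma 6.6 (The good letters stay hidden).** *Fix an algorithm, and suppose that*
$$KT2^{-m}\le1/8.\tag{6}$$
*For some $G$, each of the first $K$ episodes has expected regret at least $\gamma/2$ in $\mathcal M_G'$. The same holds in $\mathcal M_G$ if, in addition,*
$$K\gamma^2(m/n)^T\le1/128.\tag{7}$$

*Proof.* Let $P_G$, $P_G'$ and $P_0$ be the laws of the $K$ episodes in the three MDPs. Let $E_G$ be the event that at least $m$ good letters are named in some stage. The MDPs $\mathcal M_G'$ and $\mathcal M_0$ agree until this happens, so $P_G'(E_G)=P_0(E_G)$.

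Under $P_0$ there are $KT$ stages, and the sets named in them do not depend on $G$. Consider the probability, over $G$, that one such set contains at least $m$ good letters. For $\kappa=1$ it is at most $\binom nm/\binom{2n}m$. For $\kappa=2$ it is at most $\binom nmn^{-m}\le1/m!$. Both bounds are at most $2^{-m}$. By (6), some $G$ has $P_G'(E_G)\le1/8$.

The MDPs $\mathcal M_G$ and $\mathcal M_G'$ differ only in the final coin of a good word. The divergence of a fair coin from that coin is $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. The chain rule and Lemma 6.4 give
$$\mathrm{KL}(P_G'\,\|\,P_G)\le4\gamma^2K(m/n)^T.$$
Under (7), Pinsker's inequality yields $P_G(E_G)\le1/4$.

Each episode ends with exactly one coin, whose bias is at most $\frac12+\gamma$. The coin is fair unless the episode exits or completes a good word. In $\mathcal M_G$, the expected reward of each episode is therefore at most
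$$\tfrac12+\gamma\big(\tfrac14+(m/n)^T\big)\le\tfrac12+\tfrac\gamma2.$$
In $\mathcal M_G'$ it is at most $\frac12+\frac\gamma8$. There, the optimal policy of $\mathcal M_G$ earns at least $\frac12+\gamma-\gamma(m/n)^T\ge\frac12+\frac{3\gamma}4$. ∎

To see the exponent, take $\kappa=1$, let $m$ be a tiny power of $n$, and put $R=n^T$. The slope bound (5) allows $\gamma\approx R^{-1/d_p}$, and (7) allows $K\approx R/\gamma^2$. Together they give $\gamma\approx K^{-1/(d_p+2)}$. Appendix B.2 makes this precise.

## 7 Conclusion

We determined the price of not knowing the local Lipschitz constant of $Q^\star$. It raises the dimension in the regret bound from $d$ to $dp/(p-d)$, and it rules out efficient learning when $p\le d$. The agreement between metric reinforcement learning and contextual bandits thus depends on measuring smoothness in the worst case.

Our bounds match in the exponent of $K$, but not up to logarithmic factors. The exponent for product metrics with $p>d/2$ remains open. It would also be useful to combine TailQ with zooming and to remove its need to know $p$.

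## References

- Ashlagi, Y., Gottlieb, L.-A., and Kontorovich, A. (2021). Functions with average smoothness: structure, algorithms, and learning. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Bubeck, S., Stoltz, G., and Yu, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. arXiv:1105.5041.
- Cao, T. and Krishnamurthy, A. (2020). Provably adaptive reinforcement learning in metric spaces. arXiv:2006.10875.
- Dong, S., Van Roy, B., and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Hanneke, S., Kontorovich, A., and Kornowski, G. (2023). Near-optimal learning with average Hölder smoothness. arXiv:2302.06005.
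- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Krishnamurthy, A., Langford, J., Slivkins, A., and Zhang, C. (2019). Contextual bandits with continuous actions: smoothing, zooming, and adapting. arXiv:1902.01520.
- Li, Y. and Yang, L. (2024). On the model-misspecification in reinforcement learning. arXiv:2306.10694.
- Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Maran, D., Metelli, A. M., Papini, M., and Restelli, M. (2024). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071.
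- Sinclair, S., Banerjee, S., and Yu, C. L. (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.
- Sinclair, S., Banerjee, S., and Yu, C. L. (2023). Adaptive discretization in online reinforcement learning. arXiv:2110.15843.
- Singh, S. (2021). Continuum-armed bandits: a function space perspective. *AISTATS*.
- Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.
- Song, Z. and Sun, W. (2019). Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.
- Touati, A., Taiga, A. A., and Bellemare, M. G. (2020). Zooming for efficient model-free reinforcement learning in metric spaces. arXiv:2003.04069.
- Wang, Y., Wang, R., and Kakade, S. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
- Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.

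## A Outline

Appendix B completes the proofs under Assumption 3.1. Appendix C treats misspecification. Appendix D collects two technical lemmas.

## B Omitted proofs for the average Lipschitz setting

### B.1 Proof of Lemma 6.1

We may assume $\beta\le1$ and $N\le K$, since otherwise the bound exceeds $HK$.

**Sampling noise.** Fix $h$, $B$ and $t\le K$, and set $\xi_h^{k_i}=0$ if there is no $i$-th visit. These variables are martingale differences bounded by $H$. By the Azuma–Hoeffding inequality, Lemma D.1(b) and a union bound, with probability at least $1-\delta/2$,
$$\Big|\sum_{i=1}^t\alpha_t^i\xi_h^{k_i}\Big|\le2\sqrt{H^3\iota/t}\qquad\text{for all }h,B,t.\tag{8}$$
Let $\Gamma=\sum_{k,h}\big(V_h^\star(s_h^k)-Q_h^\star(x_h^k)\big)$. By (1) and Lemma D.2, with probability at least $1-\delta/4$,
$$\mathrm{Regret}(K)\le2\Gamma+2H^2\iota.\tag{9}$$
Assume (3), (8) and (9) from now on. Lemma D.1 also gives $u_t\le\sum_i\alpha_t^iu_i\le2u_t$.

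**Optimism.** Let $c_h=2(H+1-h)\beta$. We claim that $\hat V_h^k\ge F_h-c_h$ for all $k$. This holds for $h=H+1$. If it holds at $h+1$, then (2), (3) and (8) give $\hat Q_h^k\ge f_h-c_h$ on visited cells. On the other cells $\hat Q_h^k=H\ge f_h$. Maximizing over actions and using $F_h\le H$ proves the claim at $h$.

**Recursion.** Define the nonnegative quantities
$$\phi_h^k=(\hat V_h^k-F_h)(s_h^k)+c_h,\qquad\sigma_h^k=F_h(s_h^k)-f_h(x_h^k).$$
The action is greedy, so $\phi_h^k+\sigma_h^k\le(\hat Q_h^k-f_h)(x_h^k)+c_h$. At the first visit to a cell, this is at most $3H$. After $t\ge1$ earlier visits, (2) and (8) give
$$\phi_h^k+\sigma_h^k\le2\beta+3u_t+\sum_{i=1}^t\alpha_t^i\big(\phi_{h+1}^{k_i}+|\zeta_h^{k_i}|\big).$$

Now sum over $k$. The $i$-th visit to a cell appears on the right at most once for each $t\ge i$, so its total weight is at most $1+1/H$. By the Cauchy–Schwarz inequality and the harmonic sum, the terms $u_t$ add up to at most $4\sqrt{H^3NK\iota}+N\lambda\iota$. Hence
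$$\sum_k(\phi_h^k+\sigma_h^k)\le\Big(1+\frac1H\Big)\sum_k\phi_{h+1}^k+Z_h,$$
where
$$Z_h=3HN+2K\beta+12\sqrt{H^3NK\iota}+3N\lambda\iota+2\sum_k|\zeta_h^k|.$$

Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The terms in $\phi$ telescope, with $\phi_{H+1}^k=0$ and $\phi_1^k\ge0$. This leaves $\sum_{k,h}\sigma_h^k\le3\sum_hZ_h$. Finally,
$$\Gamma\le\sum_{k,h}\big(\sigma_h^k+2D_h(s_h^k)\big),\qquad|\zeta_h^k|\le D_h(s_h^k)+D_{h+1}(s_{h+1}^k)+\omega_h(x_h^k).$$
Substituting into (9) and using $N\le K$ proves the lemma. ∎

### B.2 Proof of Theorems 5.2 and 5.4(a)

Use variant $\kappa=1$ for the first theorem and $\kappa=2$ for the second. Put
$$\frac1{\bar d}=\max\Big\{0,\frac\kappa d-\frac1p\Big\},\qquad\tau=\frac1{\bar d+2},\qquad L_d=4^{1/d}+1 .$$
Then $(1-2\tau)/\bar d=\tau$.

Fix a small $\theta\le1/2$ and let $\theta'=\theta(1+1/d)$. Take $m=\lceil4\log_2K\rceil$, and let $n$ be the least power of two with $n\ge m^{1/\theta}$. Since $2\le m\le n^\theta$,
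$$\varrho\le n^{\kappa/d-1/p+\theta'}.\tag{10}$$
Both choices of $T$ below satisfy $T\le m$, so $n\ge\max\{4m,T\}$. All of $n$, $b$ and $T$ are polylogarithmic in $K$.

**The exponent.** Take
$$T=\Big\lceil(1-2\tau)\frac{\log K}{\log n}\Big\rceil,\qquad\gamma=K^{-\tau-2\theta'}.$$
Then $K^{1-2\tau}\le n^T\le nK^{1-2\tau}$. By (10),
$$\max\{1,\varrho\}^T\le n^{1/\bar d+\theta'}K^{\tau+\theta'}.$$
So the right side of (5) is at most $L_d$ for large $K$.

Condition (6) holds because $2^{-m}\le K^{-4}$. Condition (7) holds for large $K$ because
$$K\gamma^2(m/n)^T\le K^{1-2\tau-4\theta'}K^{-(1-2\tau)(1-\theta)}\le K^{\theta-4\theta'}.$$
Divide all rewards by $L_d$, so that $L=1$. By Lemma 6.6, each episode has expected regret at least $\gamma/(2L_d)$. Choosing $2\theta'<\nu$ proves the claim.

**Linear regret when $\kappa p<d$.** Choose $\theta'\le1/p-\kappa/d$, so that $\varrho\le1$ by (10). Take $T=\lceil\log_2K\rceil$ and $\gamma=1/(Tb^{3/d})$. The right side of (5) is then $L_d$. Since $(m/n)^T\le K^{-2}$, conditions (6) and (7) hold for large $K$ even with $K^2$ in place of $K$.

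Concatenate $J=\lceil1/\gamma\rceil$ copies of $\mathcal M_G$, returning to the initial state after the last step of each copy. This adds a constant to each $Q_h^\star$, so (5) is unaffected. The new horizon $J(nT+1)$ is polylogarithmic in $K$.

Playing $K$ long episodes amounts to playing $JK\le K^2$ episodes of $\mathcal M_G$. Each long episode therefore has expected regret at least $J\gamma/2\ge1/2$. Dividing the rewards by $L_d$ gives the claim with $c=1/(2L_d)$.

**Euclidean version.** Let $d$ be an integer. Run the construction in a dimension $d'<d$, and set $\rho=2^{-d/d'}<1/2$. Cut each code into blocks $z_0,z_1,\ldots\in\{0,1\}^d$ and map it to
$$\psi=(1-\rho)\sum_{i\ge0}\rho^iz_i\in[0,1]^d.$$
If two codes first differ in block $i$, their original distance is at most $\rho^i$. Their images are at $\ell_\infty$ distance at least $(1-2\rho)\rho^i$. Slopes thus grow by at most the constant factor $1/(1-2\rho)$, which we remove by rescaling the rewards. The exponent $\tau$ is continuous in the dimension and the condition $\kappa p<d$ is open, so it suffices to take $d'$ close to $d$. ∎

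### B.3 Proof of Proposition 5.3

In both parts, start from an $r$-partition with $r=K^{-1/(d+2)}$.

**(a)** Let $\omega_h(x)$ be the least element of $\{r,2r,4r,\dots\}$ that is at least $\min\{H,2r\bar\Lambda_h(x)\}$. Then
$$\omega_h\le\min\{2H,\ r+4r\bar\Lambda_h\}.$$
Refine the partition according to the value of $\omega_h$. This gives $N=\tilde O(r^{-d})$ cells.

On each cell let $f_h$ be the supremum of $Q_h^\star$. Cells have diameter at most $2r$, so $0\le f_h-Q_h^\star\le\omega_h$. Hence $\zeta_h^k\ge0$, and (3) holds with $\beta=\lambda=0$.

Both $D_h(s_h^k)$ and $\omega_h(x_h^k)$ are at most $\max_a\omega_h(s_h^k,a)$. Given the earlier episodes, the mean of this maximum is at most $(1+4L)r$. Lemmas D.2 and 6.1 give regret $\tilde O\big(\sqrt{H^5NK}+(1+L)HKr\big)$, as claimed.

**(b)** An ordering of the cells at each step defines a policy: play the first action that lies in the highest available cell. Let $\Pi$ be the set of these policies, so that $|\Pi|\le(N!)^H$. With $f_h$ as in the proof of Theorem 5.1, some member of $\Pi$ is greedy for $f$. By (1), its expected loss per episode is at most $2\sum_h\mathbb ED_h(s_h)\le2HLr$.

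Run exponential weights on $\Pi$ with importance weighting, as in Auer et al. (2002). In episode $k$, draw a policy from the current weights $W_k$, and observe its trajectory and its return $Y$. Let $\Pi'$ be the set of policies that agree with all actions of this trajectory, and put
$$\hat\ell_k(\pi)=\frac{(H-Y)\,\mathbb 1\{\pi\in\Pi'\}}{W_k(\Pi')}.$$
The probability of a trajectory is $W_k(\Pi')$ times its probability under its own fixed action sequence. Hence $\hat\ell_k(\pi)$ is unbiased for $H$ minus the expected return of $\pi$. Summing over the $|\mathcal A|^H$ action sequences also gives $\mathbb E\langle W_k,\hat\ell_k^2\rangle\le H^2|\mathcal A|^H$.

For nonnegative losses and step size $z$, exponential weights has regret at most $z^{-1}\log|\Pi|+\frac z2\sum_k\langle W_k,\hat\ell_k^2\rangle$. With the best $z$, the total expected regret is at most
$$H\sqrt{2|\mathcal A|^HK\log|\Pi|}+2HLrK.\qquad∎$$

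### B.4 Proof of Theorem 5.4(b)

We use optimistic elimination in the style of Jiang et al. (2017). Assume $L\ge1$. Take an $r$-partition of $\mathcal S$ into $N$ cells, and let $f_h(B,a)$ be the value of $Q_h^\star(\cdot,a)$ at the center of $B$. Put $M=HN|\mathcal A|$, and define $g^\star\in[0,H]^M$ by
$$g_h^\star(B,a)=\max_{a'}f_h(B,a')-f_h(B,a).$$
Let $J(\pi)$ be the expected return of $\pi$, and let $J^\star$ be its maximum. Let $\mu^\pi\in\mathbb R^M$ list the probabilities of the triples $(h,B,a)$. By (1),
$$|J^\star-J(\pi)-\langle\mu^\pi,g^\star\rangle|\le2HLr.$$

Set $\rho=3HLr$. In round $i$, consider all pairs $(v,g)\in[0,H]^{1+M}$ such that $\min_ag_h(B,a)=0$ for all $h,B$, and
$$|v-\hat J_l-\langle\hat\mu_l,g\rangle|\le\rho\qquad\text{for all }l<i.$$
Choose such a pair $(v_i,g_i)$ with the largest $v$. Run a policy $\pi_i$ that plays only zeros of $g_i$, and record its empirical return $\hat J_i$ and its empirical frequencies $\hat\mu_i$.

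By Hoeffding's inequality, $\tilde O(H^4/\rho^2)$ episodes per round ensure two things in all rounds, with probability $1-\delta$: the pair $(J^\star,g^\star)$ stays feasible, and $|\hat J_i-J(\pi_i)|\le\rho$.

Let $y_i=(1,-\hat\mu_i)$ and $z_i=(v_i-J^\star,g_i-g^\star)$. Then $|\langle y_l,z_i\rangle|\le2\rho$ for $l<i$. Since $v_i\ge J^\star$ and $\langle\hat\mu_i,g_i\rangle=0$, we also have $\langle y_i,z_i\rangle\ge J^\star-\hat J_i-\rho$. Put
$$A_i=\frac{\rho^2}{H^2(M+1)}\,\mathrm{Id}+\sum_{l<i}y_ly_l^\top,$$
so that $z_i^\top A_iz_i\le4i\rho^2$.

Whenever $y_i^\top A_i^{-1}y_i>1$, the determinant at least doubles. On the other hand, $\|y_l\|^2\le H+1$ gives
$$\frac{\det A_{i+1}}{\det A_1}\le\Big(1+\frac{i(H+1)H^2(M+1)}{\rho^2}\Big)^{M+1}.$$
So some round $i=\tilde O(M)$ has $y_i^\top A_i^{-1}y_i\le1$. In that round, the Cauchy–Schwarz inequality gives $J^\star-\hat J_i\le\rho+2\rho\sqrt i$.

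After $\tilde O(M)$ rounds, output the policy with the largest $\hat J_i$. Its loss is
$$\tilde O(\rho\sqrt M)=\tilde O\big(H^{3/2}|\mathcal A|^{1/2}L\,r^{1-d/2}\big).$$
Since $d<2$, a polynomially small $r$ makes this at most $\varepsilon$. ∎

## C Misspecified Setting

**Proof of Theorem 5.6(a).** Use an $r$-partition with
$$r=\max\big\{K^{-\frac1{d+2}},\ \epsilon^{\frac p{p+d}}\big\}.$$
On each cell let $f_h$ be the value of $g_h$ at the center, clipped to $[0,H]$. Then $|Q_h^\star-f_h|\le Lr+|\Delta_h|$. By (4), Lemma 6.2 applies with $\beta=Lr+\epsilon N^{1/p}$ and $\eta=\epsilon N^{1/p-1}$. The claim follows from $\epsilon N^{1/p}=O(\epsilon^{p/(p+d)})$ and $\sqrt{NK}=O(K^{(d+1)/(d+2)})$. ∎

**Proof of Theorem 5.6(b).** Use $\mathcal M_G'$ with $\kappa=1$, and take $g_h=q$. By Lemma 6.5, $q$ is $L_d$-Lipschitz provided that $\gamma b^{(T+2)/d}\le1$.

Making the final coin fair can only lower values. It lowers the value of a policy by $\gamma$ times the probability of completing a good word. From a live pair with $|w|=i$, this requires $\chi(w)=1$ and a good letter in each of the $T-1-i$ later stages. Lemmas 6.3 and 6.4 therefore give
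$$|\Delta_h(x)|\le\gamma\,\chi(w)\,(m/n)^{T-1-i}.$$
At absorbing states $\Delta_h=0$. Applying Lemma 6.4 again,
$$\|\Delta_h\|_{p,h}^p\le\gamma^p\sum_{i<T}(m/n)^{i+p(T-1-i)}\le\gamma^p\,T\,(m/n)^{T-1}.\tag{11}$$

Fix a constant integer $T>\max\{2,8/\nu,d/\nu\}$. Let $n$ be the largest power of two with $(2n)^{T+2}\le\epsilon^{-dp/(p+d)}$. Put
$$m=\lceil n^{1/T}\rceil,\qquad\gamma=\epsilon^{\frac p{p+d}+\frac\nu2}.$$
For small $\epsilon$ these parameters are admissible, $\gamma b^{(T+2)/d}\le1$, and $H,|\mathcal A|\le\epsilon^{-\nu}$. Since $(m/n)^{T-1}=O(n^{-(T-2)})$, inequality (11) gives
$$\|\Delta_h\|_{p,h}=O\Big(\gamma\,\epsilon^{\frac d{p+d}\cdot\frac{T-2}{T+2}}\Big)=O\Big(\epsilon^{1+\frac\nu2-\frac4{T+2}}\Big).$$
This is at most $\epsilon$ for small $\epsilon$.

Condition (6) holds for all $K\le2^m/(8T)$, and $m$ is at least a fixed positive power of $1/\epsilon$. Divide the rewards by $L_d$. By Lemma 6.6, each episode has expected regret at least $\gamma/(2L_d)$, which exceeds $\epsilon^{p/(p+d)+\nu}$ for small $\epsilon$. ∎

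## D Technical Lemmas

**Lemma D.1.** *For $t\ge1$ we have $\sum_{i=1}^t\alpha_t^i=1$, and:*

*(a) $1/\sqrt t\le\sum_{i=1}^t\alpha_t^i/\sqrt i\le2/\sqrt t$;*

*(b) $\max_i\alpha_t^i\le2H/t$ and $\sum_{i=1}^t(\alpha_t^i)^2\le2H/t$;*

*(c) $\sum_{t\ge i}\alpha_t^i=1+1/H$ for every $i\ge1$;*

*(d) $1/t\le\sum_{i=1}^t\alpha_t^i/i\le(1+1/H)/t$.*

*Proof.* The weights sum to one because $\alpha_1=1$. Parts (a)–(c) are Lemma 4.1 of Jin et al. (2018). In (d), the lower bound follows from $i\le t$. The upper bound holds for $t=1$, and the induction step is
$$\frac{\alpha_t}t+(1-\alpha_t)\frac{1+1/H}{t-1}=\frac{H+1}{H+t}\Big(\frac1t+\frac1H\Big)=\frac{1+1/H}t.\qquad∎$$

**Lemma D.2.** *Let $X_1,\dots,X_K\in[0,R]$ be adapted to a filtration $(\mathcal F_k)$, and let $\bar X_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. Each of the following holds with probability at least $1-e^{-\iota}$:*
$$\sum_kX_k\le2\sum_k\bar X_k+R\iota,\qquad\sum_k\bar X_k\le2\sum_kX_k+2R\iota .$$

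*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\big(\sum_k(X_k-2\bar X_k)/R\big)$ and $\exp\big(\sum_k(\bar X_k/2-X_k)/R\big)$ both have mean at most one. Markov's inequality gives the two claims. ∎
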